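\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{corollary}[definition]{Corollary}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\J}{\mathcal J}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\D}{\mathrm D}
\newcommand{\Vv}{V_{\mathrm{vec}}}
\newcommand{\lmin}{\underline\lambda}
\allowdisplaybreaks

\begin{document}
\title{An exact small-gain theorem for infinite networks with unbounded linear gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
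\maketitle

\begin{abstract}
We study countable networks of ordinary differential equations whose subsystems have dissipative Lyapunov functions with respect to closed sets, with linear gains and uniform power-type bounds. No bound is imposed on the decay rates, the internal gains or the external gains. States and inputs lie in $\ell^p$ and $\ell^q$, where $p,q\in[1,\infty]$ are at least the exponents in the local estimates. From the rates and gains alone we define a number $r_*$ and prove that it is the exact threshold for input-to-state stability (ISS). If $r_*<1$, every solution of every network with these data obeys an exponential ISS estimate as long as it exists. We determine the optimal decay rate and construct a coercive Lyapunov function for every smaller rate. If $r_*>1$, some network with these data, possibly with nonunique solutions, is not ISS. A criterion on the comparison system decides the case $r_*=1$. For bounded gain matrices and decay rates bounded away from zero, $r_*$ is the spectral radius of the usual gain operator. We apply the results to distributed observers on graphs with hubs and to uniform consensus on directed trees.
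\end{abstract}

\section{Introduction}

Large networks are seldom homogeneous. A communication graph may have hubs of ever larger degree, and the agents in a long formation may need feedback gains that grow with their distance from the leader. An infinite network that models such a system at all sizes has \emph{unbounded} gains and infinitely many time scales. One would still like to decide its stability from local Lyapunov estimates.

The basic estimates are
\begin{equation}\label{eq:intro}
\dot V_i\le-\lambda_iV_i+\sum_j\gamma_{ij}V_j+\gamma_{iu}|u_i|^c,
\end{equation}
where $V_i$ is uniformly comparable to the $b$th power of the distance to a closed set. Put $\Lambda=\operatorname{diag}(\lambda_i)$, $\Gamma=(\gamma_{ij})$ and $\Psi=\Lambda^{-1}\Gamma$. For finite networks, $r(\Psi)<1$ makes a weighted sum of the $V_i$ an ISS Lyapunov function \cite{DIW}. Kawan, Mironchenko, Swikir, Noroozi and Zamani \cite{KMS} proved this for infinite networks on $\ell^p$, and Noroozi, Mironchenko, Kawan and Zamani \cite[Thm.~V.1]{NMKZ} extended it to closed sets. Both theorems take $b=p<\infty$ and $c=q<\infty$, and assume
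\begin{equation}\label{eq:old}
\inf_i\lambda_i>0,\qquad \sup_i\gamma_{iu}<\infty,\qquad \sup_j\sum_i\gamma_{ij}<\infty .
\end{equation}
They are the closest earlier results, and recent synthesis methods still rest on this criterion \cite{ZMNL}.

Later work has mostly concerned $\ell^\infty$, with linear \cite{MNKZ} or nonlinear \cite{MKG,KMZ,Kaw} gains and a gain operator defined on the whole positive cone. For linear positive systems, Gl\"uck and Mironchenko \cite{GM} characterize negativity of the spectral bound of a resolvent positive operator by uniform small-gain conditions. This does not by itself bound transients. The spectral ISS criterion of \cite{EZZL} for linear boundary control systems assumes a lower resolvent estimate, which for the operator $-\Lambda$ forces bounded decay rates.

Without \eqref{eq:old}, three new obstructions appear. Energy may arrive from infinity, although all finite truncations are uniformly stable. Fast subsystems may produce arbitrarily high peaks, although the steady-state gain is finite. Finally, a bounded input may excite infinitely many time scales in succession. We give a condition with one part for each obstruction, and prove that it locates the stability threshold exactly. For arbitrary $\lambda_i>0$ and $\gamma_{ij},\gamma_{iu}\ge0$, and for $p,q\in[1,\infty]$ with $b\le p$ and $c\le q$, we obtain the following.
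\begin{itemize}
\item A number $r_*$, defined through the gain matrices alone, is less than one if and only if all networks with slightly enlarged internal gains are ISS. In that case we construct coercive exponential ISS Lyapunov functions and find the optimal decay rate (Theorem~\ref{thm:main}).
\item Without enlarging the gains, ISS of all networks is characterized in terms of the comparison system (Theorem~\ref{thm:exact}).
\item For $r_*<1$, $p<\infty$ and a bounded input operator, a second spectral radius decides whether a weighted sum is a robust Lyapunov function (Theorem~\ref{thm:sum}). This recovers the construction of \cite{NMKZ,KMS}. In general no coercive Lyapunov function of sum type exists.
\end{itemize}
The converse statements concern the class of all networks with given data, with no requirement of unique solutions. Stability estimates hold on the interval of existence, and global existence is treated in Proposition~\ref{prop:exist}.

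Several tools are classical. The minimal solution of an infinite linear system, and the associated uniqueness test, come from Markov chain theory \cite{Kato,Reuter}. Spectral conditions for unbounded positive perturbations appear in \cite{Voigt,AR}. Gauges of invariant sets are standard Lyapunov functions \cite{Bla}, and our construction of weights adapts the convex duality behind diagonal stability \cite{BBP}. The central step is the time-rescaling argument in Lemma~\ref{lem:key}. A resolvent bound of Kreiss type does not in general make a positive semigroup bounded (see \cite{AC}). We show that here it does, given an arbitrarily small margin in the gains.

Section~\ref{sec:prelim} describes the networks and Section~\ref{sec:iss} the stability notions. Section~\ref{sec:gain} introduces the small-gain condition. Section~\ref{sec:main} contains the main results and examples, Section~\ref{sec:appl} two applications, and Section~\ref{sec:concl} closing remarks. Auxiliary results are proved in the Appendix.

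\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The norm of $\ell^s$ is $|\cdot|_s$ and its positive cone is $\ell^s_+$. The upper and lower right Dini derivatives are $\D^+$ and $\D_+$, and $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual comparison classes. Inequalities, integrals, positive parts $v_+$ and powers of vectors are taken entrywise.

Nonnegative vectors and matrices may have the entry $\infty$, with $0\cdot\infty=0$. By Tonelli's theorem, their products are associative and commute with sums and integrals. For such a matrix and a fixed $s\in[1,\infty]$ we put
\[
\|K\|:=\sup\{|Kv|_s:\ v\ge0,\ |v|_s\le1\}\in[0,\infty].
\]
Both $|\cdot|_s$ and $\|\cdot\|$ are monotone and commute with increasing limits. We call $K$ bounded if $\|K\|<\infty$, and then $r(K)$ is its spectral radius. We will use that
\begin{equation}\label{eq:neumann}
H:=\sum_{n\ge0}K^n\text{ is bounded}\quad\Longleftrightarrow\quad K\text{ is bounded and }r(K)<1 .
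\end{equation}
Both directions follow from Gelfand's formula, since $(n+1)K^n\le H^2$.

\subsection{Infinite interconnections}

Fix $p,q\in[1,\infty]$ and norms on the spaces $\R^{n_i}$ and $\R^{m_i}$, $i\in\N$. Let $X=\ell^p(\N,(n_i))$ consist of the sequences $x=(x_i)$, $x_i\in\R^{n_i}$, with $|x|_p:=|(|x_i|)_i|_p<\infty$. Define $U=\ell^q(\N,(m_i))$ likewise. An input is a map $u:\R_+\to U$ with measurable components and $|u|_{q,\infty}:=\operatorname{ess\,sup}_t|u(t)|_q<\infty$. A network $\Sigma$ consists of subsystems
\begin{equation}\label{eq:sys}
\Sigma_i:\quad\dot x_i=f_i(x_i,\bar x,u_i),\qquad i\in\N,
\end{equation}
with continuous $f_i:\R^{n_i}\times X\times\R^{m_i}\to\R^{n_i}$, coupled through $\bar x=x$.

With unbounded rates, the right-hand side need not take values in $X$. We therefore call $x:[0,T)\to X$ a \emph{solution} if it is bounded on compact subintervals and its components are locally absolutely continuous and satisfy \eqref{eq:sys} almost everywhere. This includes the solutions considered in \cite{NMKZ}. Uniqueness is not assumed.

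\subsection{Distances in sequence spaces}

Let $\A_i\subset\R^{n_i}$ be closed sets such that $\A:=X\cap\prod_i\A_i$ is nonempty. The distances to these sets satisfy
\begin{equation}\label{eq:dist}
|x|_\A=\big|(|x_i|_{\A_i})_i\big|_p .
\end{equation}
For $p<\infty$ this is \cite[Lem.~II.1]{NMKZ}. For any $p$, let $y_i\in\A_i$ be nearest to $x_i$. Then $|x_i-y_i|\le|x_i-\zeta_i|$ for all $\zeta\in\A$, so $y$ belongs to $\A$ and is nearest to $x$.

\section{Exponential input-to-state stability}\label{sec:iss}

Throughout, $b$ and $c$ are fixed positive real numbers with $b\le p$ and $c\le q$, and
\[
s:=p/b\in[1,\infty],\qquad\sigma:=q/c\in[1,\infty].
\]
The setting of \cite{NMKZ} is $s=\sigma=1$.

\begin{definition}
The network is \emph{ISS} (with respect to $\A$) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution, for every input, satisfies
\[
|x(t)|_\A\le\beta(|x(0)|_\A,t)+\gamma(|u|_{q,\infty})
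\]
on its interval of existence. It is \emph{exponentially ISS (eISS) with rate} $a>0$ if, in the same sense and for some $M>0$,
\begin{equation}\label{eq:eiss}
|x(t)|_\A^b\le M\e^{-at}|x(0)|_\A^b+M|u|_{q,\infty}^c .
\end{equation}
\end{definition}

In \cite{NMKZ}, forward completeness is part of the definition. We keep it separate, because estimates of the distance to an unbounded set cannot prevent blow-up. For instance, one may have $\A_1=\R$ and $\dot x_1=x_1^2$.

\begin{definition}
Let $V:X\to\R_+$ satisfy $\underline\omega|x|_\A^b\le V(x)\le\overline\omega|x|_\A^b$ with constants $\underline\omega,\overline\omega>0$. We call $V$ an \emph{eISS Lyapunov function with rate} $a>0$, in \emph{implication form} or in \emph{dissipative form}, if for some $C>0$ all solutions satisfy, respectively,
\begin{align}
V(x(t))&\le\max\big\{\e^{-at}V(x(0)),\ C|u|_{q,\infty}^c\big\},\label{eq:impl}\\
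V(x(t))&\le\e^{-at}V(x(0))+C\,\frac{1-\e^{-at}}a\,|u|_{q,\infty}^c.\label{eq:diss}
\end{align}
\end{definition}

Either property implies \eqref{eq:eiss}. The first gives $\D^+V\le-aV$ whenever $V>C|u|^c_{q,\infty}$. The second gives $\D^+V\le-aV+C|u|^c_{q,\infty}$, as in \cite{NMKZ}.

\section{The gain operator and its properties}\label{sec:gain}

\subsection{Assumptions on the subsystems}

\begin{assumption}\label{ass}
There are continuous functions $V_i:\R^{n_i}\to\R_+$ and constants $\underline\alpha,\overline\alpha,\lambda_i>0$ and $\gamma_{ij},\gamma_{iu}\ge0$, with $\gamma_{ii}=0$, such that the following hold for all $i$.
\begin{itemize}
\item[(i)] $\underline\alpha|x_i|_{\A_i}^b\le V_i(x_i)\le\overline\alpha|x_i|_{\A_i}^b$ for all $x_i$.
\item[(ii)] Along every solution, $v_i(t):=V_i(x_i(t))$ satisfies $\D_+v_i(t)<\infty$ at each $t$ with $v_i(t)>0$. At almost every such $t$,
\begin{equation}\label{eq:local}
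\D^+v_i(t)\le-\lambda_iv_i(t)+\sum_j\gamma_{ij}v_j(t)+\gamma_{iu}|u_i(t)|^c,
\end{equation}
where the right-hand side may be infinite.
\end{itemize}
\end{assumption}

We then say that $\Sigma$ \emph{has the data} $(\Lambda,\Gamma,B)$, where $B:=\operatorname{diag}(\gamma_{iu})$. We put $\lmin:=\inf_i\lambda_i$ and $\Vv(x):=(V_i(x_i))_i$. By \eqref{eq:dist},
\begin{equation}\label{eq:coerc}
\underline\alpha|x|_\A^b\le|\Vv(x)|_s\le\overline\alpha|x|_\A^b .
\end{equation}
Boundedness of $B$, or of $\Lambda^{-\nu}B$, always means boundedness from $\ell^\sigma$ to $\ell^s$. For $\sigma\le s$, $B$ is bounded exactly when $\sup_i\gamma_{iu}<\infty$.

Our sufficiency proofs treat one solution at a time. If (ii) is known only along a subclass of solutions, the estimates hold along that subclass. In particular, the hypotheses of \cite{NMKZ} give (ii) along the solutions considered there: restart $\Sigma_i$ at any time at which $v_i>0$.

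\begin{remark}
If (i) holds with constants $\underline\alpha_i,\overline\alpha_i$, dividing $V_i$ by $\underline\alpha_i$ shows that we only need $\sup_i\overline\alpha_i/\underline\alpha_i<\infty$. This cannot be dropped. Let $J$ be the planar rotation by $\pi/2$, $L_i=\operatorname{diag}(\underline\alpha_i^{1/b},\overline\alpha_i^{1/b})$, $V_i=|L_ix_i|^b$ and $\dot x_i=\lambda_i(L_i^{-1}JL_i-I/b)x_i$. Then $\dot V_i=-\lambda_iV_i$, but a quarter turn starting on the second axis multiplies $|x_i|^b$ by $\e^{-\pi/2}\overline\alpha_i/\underline\alpha_i$.
\end{remark}

\subsection{The small-gain condition}

We replace the gain operator $\Psi$ by a family, with one member for each time scale $1/z$. For $k>0$ and real $z$ with $z+\lambda_i>0$ for all $i$, put
\begin{equation}\label{eq:R}
\Psi_z:=(z+\Lambda)^{-1}\Gamma,\qquad R_k(z):=\sum_{n\ge0}(k\Psi_z)^n(z+\Lambda)^{-1},\qquad R(z):=R_1(z).
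\end{equation}
Thus $\Psi_0=\Psi$. None of these matrices is assumed bounded. Let $\W$ be the set of maps $w:(0,\infty)\to\ell^\sigma_+$ with measurable components and $|w(\cdot)|_\sigma\le1$ almost everywhere.

\begin{definition}
The data satisfy the \emph{small-gain condition at level} $k>0$ if
\begin{itemize}
\item[(S1)] the only $h\in\ell^s_+$ with $k\Psi h\ge h$ is $h=0$;
\item[(S2)] $\sup_{z\ge0}\,(1+z)\|R_k(z)\|<\infty$;
\item[(S3)] $\sup_{w\in\W}\big|\int_0^\infty R_k(z)^2Bw(z)\dd z\big|_s<\infty$.
\end{itemize}
The \emph{gain radius} $r_*\in[0,\infty]$ is the infimum of $1/k$ over these levels, with $\inf\emptyset=\infty$. If $r_*<1$, we also put
\[
a_*:=\sup\{a\in[0,\lmin):\ \|R(-a)\|<\infty\}.
\]
\end{definition}

The condition persists when $k$ decreases, and replacing $\Gamma$ by $k\Gamma$ multiplies $r_*$ by $k$. Since $R_k(0)\ge\Lambda^{-1}$, (S2) implies $\lmin>0$. If $B$ is bounded, (S2) also implies (S3), because $(1+z)^{-2}$ is integrable. The next result gives practical tests.

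\begin{proposition}\label{prop:spec}
Let $\lmin>0$ and $\theta\in[0,1]$, and suppose that
\[
K_\theta:=\Lambda^{\theta-1}\Gamma\Lambda^{-\theta}
\]
is bounded. Suppose also that $\Lambda^{-\nu}B$ is bounded for some $\nu\in[0,1)$ with $\nu\le1-\theta$. Then (S2) and (S3) hold whenever $k\,r(K_\theta)<1$. If $\theta=0$, then $r_*\le r(\Psi)$, with equality if $\Gamma$ is bounded.
\end{proposition}

\subsection{The comparison system}

For finite matrices with nonnegative off-diagonal entries,
\begin{equation}\label{eq:metzler}
A\le A'\quad\Longrightarrow\quad0\le\e^A\le\e^{A'} .
\end{equation}
To see this, add a large multiple of the identity and compare the power series. Let $E_{k,m}(t)$ be the exponential of the upper left $m\times m$ block of $t(k\Gamma-\Lambda)$, padded with zeros. By \eqref{eq:metzler} it increases with $m$. Denote the limit by $P_k(t)$, and put $E_m:=E_{1,m}$ and $P:=P_1$. Then
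\begin{gather}
P_k(t+\tau)=P_k(t)P_k(\tau),\qquad P_k(t)=\e^{-\Lambda t}+\int_0^t\e^{-\Lambda(t-\tau)}k\Gamma P_k(\tau)\dd\tau,\label{eq:semi}\\
R_k(z)^j=\int_0^\infty t^{j-1}\e^{-zt}P_k(t)\dd t,\qquad j=1,2.\label{eq:laplace}
\end{gather}
Indeed, for finite blocks \eqref{eq:semi} is standard. Iterating its second formula expands $E_{k,m}$ in a series of nonnegative convolutions, whose Laplace transforms are the terms of \eqref{eq:R} for that block. Monotone convergence gives \eqref{eq:semi} and the case $j=1$ of \eqref{eq:laplace}. The case $j=2$ follows by the semigroup law.

We will use the following properties of the comparison system:
\begin{itemize}
\item[(C1)] the only $h\in\ell^s_+$ with $\Psi h\ge h$ is $h=0$;
\item[(C2)] $\sup_{t\ge0}\|P(t)\|<\infty$, and $\|P(t)\|\to0$ as $t\to\infty$;
\item[(C3)] $\sup_{w\in\W}\big|\int_0^\infty P(t)Bw(t)\dd t\big|_s<\infty$.
\end{itemize}
Under (C2), the number $a_P:=\sup\{a:\sup_t\e^{at}\|P(t)\|<\infty\}$ is positive by the semigroup law. It is at most $\lmin$, since $P(t)\ge\e^{-\Lambda t}$.

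\begin{lemma}\label{lem:comp}
Under Assumption~\ref{ass} and (C1), every solution satisfies
\begin{equation}\label{eq:comp}
v(t)\le P(t)v(0)+\int_0^tP(\tau)Bw_u(t-\tau)\dd\tau,
\end{equation}
where $v(t):=\Vv(x(t))$ and $w_u(t):=(|u_i(t)|^c)_i$.
\end{lemma}

Note that $|w_u(t)|_\sigma=|u(t)|_q^c$. The next lemma passes between the two sets of conditions.

\begin{lemma}\label{lem:key}
If $r_*<1$, then (C1)--(C3) hold and $a_P=a_*$. Conversely, (C1)--(C3) imply the small-gain condition at level $1$, so that $r_*\le1$.
\end{lemma}

\begin{IEEEproof}
Suppose the condition holds at a level $k>1$. Then (S1) gives (C1). If $t>0$ and $t/k\le\tau\le t$, then $t\Gamma\le\tau k\Gamma$ and $-t\Lambda\le-\tau\Lambda$. By \eqref{eq:metzler},
\[
P(t)\le P_k(\tau)\qquad\text{for all }\tau\in[t/k,t].
\]
Multiply by $\tau^{j-1}\e^{-z\tau}$, integrate over this interval and use \eqref{eq:laplace}. With $C_k:=2k/(k-1)$, we obtain the entrywise bound
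\begin{equation}\label{eq:key}
P(t)\le C_k\,\e^{zt}\,t^{-j}R_k(z)^j,\qquad t>0,\quad z\ge0,\quad j=1,2 .
\end{equation}
Let $C$ be the supremum in (S2). The choice $j=1$, $z=1/t$ gives $\|P(t)\|\le\e C_kC/(1+t)$, and hence (C2). The choice $j=2$, $z=1/t$ and a change of variable give, for $w\in\W$,
\[
\int_0^\infty P(t)Bw(t)\dd t\le\e C_k\int_0^\infty R_k(z)^2Bw(1/z)\dd z .
\]
So (S3) implies (C3).

If $0\le a<a_P$, then $R(-a)$ is bounded by \eqref{eq:laplace}. Hence $a_P\le a_*$. Now let $a\in[0,\lmin)$ be such that $R(-a)$ is bounded. By \eqref{eq:key} with $z=0$, we have $P(\tau)\le C_kR_k(0)$ for $\tau\in[1,2]$. For $t\ge2$, therefore,
\[
P(t)=\int_1^2P(\tau)P(t-\tau)\dd\tau\le C_kR_k(0)\int_{t-2}^{t-1}P(\tau)\dd\tau\le C_k\e^{-a(t-2)}R_k(0)R(-a).
\]
Hence $a\le a_P$, and $a_P=a_*$.

For the converse, (C1) is (S1) at level $1$. By (C2), $\|P(t)\|\le M\e^{-at}$ for some $M,a>0$. Thus $\|R(z)\|\le M/(z+a)$, which gives (S2). For $w\in\W$, the averaged function $\tilde w(t):=\int_0^\infty t\e^{-zt}w(z)\dd z$ belongs to $\W$ by Minkowski's inequality. By \eqref{eq:laplace},
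\[
\int_0^\infty R(z)^2Bw(z)\dd z=\int_0^\infty P(t)B\tilde w(t)\dd t,
\]
so (C3) gives (S3).
\end{IEEEproof}

The identity $a_P=a_*$ is a form of the equality of growth bound and spectral bound for positive semigroups \cite{Weis}. Its derivation from an order bound on orbits follows the idea of \cite[Thm.~3.5]{GM}.

The last lemma supplies weights that are bounded above and below. For $s=1$ it corresponds to \cite[Lem.~V.10]{KMS}.

\begin{lemma}\label{lem:weights}
Let $s<\infty$, and let $K$ be a bounded nonnegative matrix with $r(K)<1$. Then there is $\mu\in\ell^\infty$ with all $\mu_i\ge1$ such that
\[
\sum_i\mu_i(Ky)_i^s\le\sum_i(\mu_i-1)y_i^s\qquad\text{for all }y\in\ell^s_+ .
\]
\end{lemma}

\section{Small-Gain Theorem}\label{sec:main}

\subsection{The exact threshold}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $p,q\in[1,\infty]$, $b\le p$ and $c\le q$. Let $(\Lambda,\Gamma,B)$ be arbitrary data, with gain radius $r_*$.
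\begin{itemize}
\item[(a)] Suppose $r_*<1$. Then $a_*>0$. For each $a\in(0,a_*)$ there is a monotone norm $N$ on $\ell^s$, equivalent to $|\cdot|_s$, such that for every network with these data
\begin{equation}\label{eq:V}
V(x):=N\big(\Vv(x)\big)
\end{equation}
is an eISS Lyapunov function with rate $a$ in implication form. It is also in dissipative form if $B$ is bounded, and it is continuous if $p<\infty$. Thus all these networks are eISS with every rate below $a_*$. One of them is not eISS with any rate above $a_*$.
\item[(b)] If $r_*>1$, some network with these data is not ISS.
\item[(c)] We have $r_*<1$ if and only if, for some $k>1$, every network with the data $(\Lambda,k\Gamma,B)$ is ISS.
\end{itemize}
\end{theorem}

We derive it from the following criterion, which also decides the case $r_*=1$.

\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, the following are equivalent.
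\begin{itemize}
\item[(i)] Every network with the data $(\Lambda,\Gamma,B)$ is ISS.
\item[(ii)] Every network with these data is eISS.
\item[(iii)] Conditions (C1)--(C3) hold.
\end{itemize}
In this case the conclusions of Theorem~\ref{thm:main}(a) hold with $a_P$ in place of $a_*$.
\end{theorem}

\begin{IEEEproof}
Clearly (ii) implies (i).

\emph{Step 1: (iii) yields the Lyapunov function, and hence (ii).} Fix $a\in(0,a_P)$ and put $Q(t):=\e^{at}P(t)$. Then $\|Q(t)\|\le M\e^{-\delta t}$ for some $M,\delta>0$. For $w\in\W$,
\[
\int_0^\infty Q(\tau)Bw(\tau)\dd\tau\le\e^a\sum_{n\ge0}Q(n)\int_0^1P(\tau)Bw(n+\tau)\dd\tau .
\]
By (C3), there is therefore $G>0$ that bounds the norms of all elements of the sets
\[
Y_t:=\Big\{\int_0^tQ(\tau)Bw(\tau)\dd\tau:\ w\in\W\Big\},\qquad t\ge0.
\]
Write $\operatorname{abs}(v):=(|v_i|)_i$ and define
\[
\Omega:=\big\{v\in\ell^s:\ |Q(t)\operatorname{abs}(v)+y|_s\le2G\ \text{ for all }t\ge0,\ y\in Y_t\big\}.
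\]
This set is closed and convex. With $v$, it contains every $v'$ such that $\operatorname{abs}(v')\le\operatorname{abs}(v)$. It contains the ball of radius $G/M$ and, by taking $t=0$, lies in the ball of radius $2G$. Its gauge $N$ is thus an equivalent monotone norm.

Concatenation of inputs gives $Q(t')Y_t+Y_{t'}\subset Y_{t+t'}$. Hence $Q(t)v+y\in\Omega$ whenever $0\le v\in\Omega$ and $y\in Y_t$. Now let $v\in\ell^s_+$, $y\in Y_t$ and $\rho\ge0$. For $\kappa>\max\{N(v),\rho\}$ we have $v/\kappa\in\Omega$ and $\rho y/\kappa\in Y_t$. It follows that
\begin{equation}\label{eq:Ninv}
N\big(Q(t)v+\rho y\big)\le\max\{N(v),\rho\}.
\end{equation}

By \eqref{eq:coerc}, the function \eqref{eq:V} has the required upper and lower bounds. Take a solution and put $\rho:=|u|_{q,\infty}^c$. Since $P\le Q$, Lemma~\ref{lem:comp} gives
\[
\e^{at}v(t)\le Q(t)v(0)+\e^{at}\rho y\qquad\text{for some }y\in Y_t.
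\]
Then \eqref{eq:Ninv} yields \eqref{eq:impl} with $C=1$.

With $\rho=0$, \eqref{eq:Ninv} reads
\begin{equation}\label{eq:contr}
N(P(t)v)\le\e^{-at}N(v),\qquad v\in\ell^s_+ .
\end{equation}
By monotone convergence, $N(v)$ is the supremum of the $N$-norms of the finite truncations of $v$. Minkowski's integral inequality for $N$ thus follows from the finite-dimensional one. If $B$ is bounded, applying it to \eqref{eq:comp} and using \eqref{eq:contr} gives \eqref{eq:diss}.

Finally, let $p<\infty$ and $x^n\to x$ in $X$. Then $(|x_i^n|_{\A_i})_i$ converges in $\ell^p$, so the vectors $\Vv(x^n)$ have uniformly small tails in $\ell^s$. They converge to $\Vv(x)$ entrywise, and hence in norm. Thus $V$ is continuous.

\emph{Step 2: (i) implies (C2) and (C3), and $a_P$ is optimal.} We build one network that contains all finite truncations of the comparison system. Let $x_i=(\xi_i,\eta_i)\in\R^2$ with the Euclidean norm, $u_i\in\R$, $\A_i=\{0\}\times\R$ and $V_i=|\xi_i|^b$. Put $\chi_i:=\min\{1,(|\xi_i\eta_i|-i)_+\}$ and
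\begin{equation}\label{eq:test}
\dot\eta_i=0,\qquad
\dot\xi_i=\frac{\xi_i}b\bigg[-\lambda_i+\frac{\chi_i}{|\xi_i|^b}\Big(\sum_j\gamma_{ij}\chi_j|\xi_j|^b+\gamma_{iu}|u_i|^c\Big)\bigg],
\end{equation}
where $\chi_i/|\xi_i|^b$ is read as zero if $\chi_i=0$. On a bounded subset of $X$, all but finitely many $\chi_j$ vanish. Also, $\chi_j$ vanishes near each point with $\xi_j=0$. The right-hand sides are therefore continuous, and locally Lipschitz in the state. Where $v_i>0$,
\begin{equation}\label{eq:testv}
\dot v_i=-\lambda_iv_i+\chi_i\Big(\sum_j\gamma_{ij}\chi_jv_j+\gamma_{iu}|u_i|^c\Big).
\end{equation}
So the network has the given data.

On a compact time interval, all but finitely many components of any solution obey $\dot\xi_i=-\lambda_i\xi_i/b$ and influence no others. The rest solve a finite locally Lipschitz system, which cannot blow up by \eqref{eq:testv}. Conversely, for a given initial state we may prescribe this decay for all $i>|x(0)|_p^2$ and solve the remaining finite system. Hence solutions exist globally and are unique.

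Fix $m\in\N$, $t>0$, $v^0\in(0,\infty)^m$ and $w\in\W$. For $i>m$ take $x_i(0)=0$ and $u_i=0$. For $i\le m$ take $\xi_i(0)=(v_i^0)^{1/b}$, and choose $\eta_i$ so that $\xi_i(0)\eta_i\e^{-\lambda_it/b}\ge i+1$. For these $i$, let $u_i(\tau)=w_i(t-\tau)^{1/c}$ for $\tau<t$, and $u_i=0$ afterwards. Then $|u|_{q,\infty}\le1$. Since $\dot v_i\ge-\lambda_iv_i$, we have $\chi_i=1$ on $[0,t]$ for all $i\le m$. Consequently
\begin{equation}\label{eq:realize}
v(t)=E_m(t)v^0+\int_0^tE_m(\tau)Bw(\tau)\dd\tau,\qquad|x(t)|_\A^b=|v(t)|_s .
\end{equation}

Suppose that \eqref{eq:test} is ISS. Taking $w=0$ and letting $m\to\infty$ gives $\|P(t)\|\le\beta(1,t)^b$, and hence (C2). Letting $v^0\to0$ and then $m,t\to\infty$ gives (C3), with the bound $\gamma(1)^b$. Likewise, if \eqref{eq:test} is eISS with rate $a$, then $\|P(t)\|\le M\e^{-at}$, so $a\le a_P$.

\emph{Step 3: (i) implies (C1).} Let $0\ne h\in\ell^s_+$ satisfy $\Gamma h\ge\Lambda h$. Choose $\gamma'_{ij}\in[0,\gamma_{ij}]$ with $\sum_j\gamma'_{ij}h_j=\lambda_ih_i$. This is done by scaling the $i$th row, after truncating it if $(\Gamma h)_i=\infty$. Consider scalar subsystems with $\A_i=\{0\}$, $V_i=|x_i|^b$ and
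\[
\dot x_i=\frac{x_i}b\bigg[-\lambda_i+\frac{\sum_j\gamma'_{ij}\min\{|x_j|^b,h_j\}}{\max\{|x_i|^b,h_i\}}\bigg],
\]
where the last fraction is omitted if $h_i=0$. The series converge uniformly on $X$, so the right-hand sides are continuous. Differentiating $|x_i|^b$ gives \eqref{eq:local}. The point $h^{1/b}\in X$ is an equilibrium outside $\A=\{0\}$, so this network is not ISS.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Parts (a) and (b) follow from Theorem~\ref{thm:exact} and Lemma~\ref{lem:key}. The data $(\Lambda,k\Gamma,B)$ have gain radius $kr_*$. If $r_*<1$, choose $k>1$ with $kr_*<1$ and apply (a). If all networks with these data are ISS for some $k>1$, then $kr_*\le1$ by (b). This proves (c).
\end{IEEEproof}

\begin{remark}
Only the network of Step 3 may have nonunique solutions. Also, unbounded sets $\A_i$ are not needed to deduce (iii) from (ii). In Step 2, replace the state $\eta_i$ by the constant $1$, and multiply $v^0$ and $w$ by a large number, which cancels in \eqref{eq:eiss}. Thus (iii) is already necessary for eISS of all networks of scalar subsystems with $\A=\{0\}$.
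\end{remark}

\subsection{Weighted sums}

We now determine when $N$ can be a weighted $\ell^s$-norm, so that
\begin{equation}\label{eq:sum}
V(x)=\Big(\sum_i\mu_iV_i(x_i)^s\Big)^{1/s},\qquad\mu\in\ell^\infty,\quad\mu_i\ge1 .
\end{equation}

\begin{theorem}\label{thm:sum}
Let $p<\infty$, let $B$ be bounded and let $r_*<1$. Put $K:=K_{1/s}=\Lambda^{1/s-1}\Gamma\Lambda^{-1/s}$. The following are equivalent.
\begin{itemize}
\item[(i)] $K$ is bounded and $r(K)<1$.
\item[(ii)] There are $k>1$ and $\mu$ such that \eqref{eq:sum} is an eISS Lyapunov function for every network with the data $(\Lambda,k\Gamma,B)$.
\end{itemize}
If they hold, then for each $a\in(0,a_*)$ there is $\mu$ such that \eqref{eq:sum} is a continuous eISS Lyapunov function in dissipative form, with rate $a$, for every network with the data $(\Lambda,\Gamma,B)$. They always hold if $\Gamma$ is bounded.
\end{theorem}

\begin{IEEEproof}
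Write $\theta=1/s$ and $N(v)=(\sum_i\mu_i|v_i|^s)^{1/s}$. Assume (i) and fix $a\in(0,a_*)$. We first show that
\[
\tilde K:=(\Lambda-a)^{\theta-1}\Gamma(\Lambda-a)^{-\theta}
\]
is bounded with $r(\tilde K)<1$. The matrix $H:=\sum_nK^n=\Lambda^\theta R(0)\Lambda^{1-\theta}$ is bounded. By \eqref{eq:semi} and \eqref{eq:laplace},
\[
R(-a)=R(0)+aR(0)R(-a)=R(0)+aR(-a)R(0).
\]
Substituting the second identity into the first, we get
\[
\sum_n\tilde K^n=(\Lambda-a)^\theta R(-a)(\Lambda-a)^{1-\theta}
\le\Lambda^\theta R(-a)\Lambda^{1-\theta}
=H+aH\Lambda^{\theta-1}\big(I+aR(-a)\big)\Lambda^{-\theta}H .
\]
The right-hand side is bounded, and \eqref{eq:neumann} proves the claim.

Take $\mu$ from Lemma~\ref{lem:weights} applied to $\tilde K$. For $v^0\in(0,\infty)^m$, put $v=E_m(t)v^0$ and $y=(\Lambda-a)^\theta v$. By H\"older's inequality,
\begin{equation}\label{eq:deriv}
\frac1s\frac{\mathrm d}{\mathrm dt}N(v)^s+aN(v)^s=\sum_{i\le m}\mu_iy_i^{s-1}\big((\tilde Ky)_i-y_i\big)\le N(y)^{s-1}\big(N(\tilde Ky)-N(y)\big)\le0 .
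\end{equation}
Hence $N(E_m(t)v^0)\le\e^{-at}N(v^0)$. Continuity in $v^0$ and the limit $m\to\infty$ give \eqref{eq:contr}. As in Step 1 above, $V$ is continuous and satisfies \eqref{eq:diss}. Applying this to $k\Gamma$, where $k>1$ satisfies $kr_*<1$ and $k\,r(K)<1$, also proves (ii).

Assume (ii). Apply it to the network \eqref{eq:test} built from $k\Gamma$, with zero input. By \eqref{eq:realize}, $N(E_{k,m}(t)v^0)\le N(v^0)$ for all $v^0\in(0,\infty)^m$. Let $K^{[m]}$ be the upper left block of $K$. Differentiating at $t=0$, as in the equality in \eqref{eq:deriv} with $a=0$, gives
\[
\sum_{i\le m}\mu_iy_i^{s-1}(K^{[m]}y)_i\le N(y)^s/k\qquad\text{for all }y\in(0,\infty)^m .
\]
For $g\in(0,\infty)^m$ take $y=\sum_{n=0}^l(K^{[m]})^ng$. Then $y\le g+K^{[m]}y$, so
\[
N(y)^s\le N(y)^{s-1}N(g)+N(y)^s/k.
\]
Thus $N(y)\le kN(g)/(k-1)$, uniformly in $l$ and $m$. Hence $\sum_nK^n$ is bounded, and \eqref{eq:neumann} gives (i).

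If $\Gamma$ is bounded, then $K$ and $\Psi$ are the two products of the bounded operators $\Lambda^{\theta-1}\Gamma$ and $\Lambda^{-\theta}$. So $r(K)=r(\Psi)$, and this equals $r_*<1$ by Proposition~\ref{prop:spec}.
\end{IEEEproof}

\begin{remark}
Let $s=\sigma=1$ and assume \eqref{eq:old}. Then $r_*=r(\Psi)$, and Theorem~\ref{thm:sum} yields the Lyapunov function of \cite[Thm.~V.1]{NMKZ} with its properties (a)--(c). The rates guaranteed by \cite[Lem.~IV.4]{NMKZ} are those below $(1-r(\Psi))\lmin$. This number is at most $a_*$, because $\Psi_{-a}\le\lmin(\lmin-a)^{-1}\Psi$. Moreover, by Proposition~\ref{prop:spec}, $r(\Psi)<1$ still gives eISS if only $\Psi$, rather than $\Gamma$, is bounded, and if $\gamma_{iu}\le C\lambda_i^\nu$ for some $\nu\in[0,1)$.
\end{remark}

\subsection{Existence of solutions}

For subsystems with finitely many neighbors and a bounded set $\A$, global existence is a consequence of the same conditions.

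\begin{proposition}\label{prop:exist}
Let $\Sigma$ have data satisfying (C2) and (C3). Suppose that $\A$ is bounded and that each $f_i$ depends on finitely many components of $\bar x$. Suppose also, as in \cite{NMKZ}, that Assumption~\ref{ass}(ii) holds for solutions of $\Sigma_i$ driven by any continuous $\bar x(\cdot)$. Then every initial state and input admit a solution on $\R_+$ that satisfies \eqref{eq:comp}. In particular, if solutions are unique, $\Sigma$ is forward complete and eISS. If (C1) holds, every solution extends to $\R_+$.
\end{proposition}

\subsection{Examples}

The first three examples show that each of (S1)--(S3) is needed. In them, $s=\sigma=1$.

\begin{example}[Energy from infinity]
Let $\lambda_i=4^i$ and $B=I$, and let $\gamma_{i,i+1}=2\cdot4^i$ be the only internal gains. Since $\|\Gamma\Lambda^{-1}\|=1/2$, (S2) and (S3) hold for $k<2$. Formal summation of \eqref{eq:local} even suggests that $\sum_iV_i$ decays. But $h=(2^{-i})_i$ satisfies $\Psi h=h$, so some network with these data is not ISS.

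Now delete $\gamma_{i,i+1}$ whenever $i$ is a square. Then $\Psi$ consists of nilpotent blocks of unbounded length, so (S1) holds for all $k$, while $\|\Psi^n\|=2^n$. Thus $r_*\le1/2$ although $r(\Psi)=2$. The condition $r(\Psi)<1$ is therefore not necessary once $\Gamma$ is unbounded.
\end{example}

\begin{example}[Peaking]
Take $B=I$ and disjoint pairs of subsystems. In the $n$th pair both decay rates equal $n$, and the only gain is $n^2$, from the first member to the second. The corresponding block of $R_k(z)$ has diagonal entries $1/(z+n)$ and one further entry $kn^2/(z+n)^2$. For every $k$, (S1) holds and $R_k(0)$ is bounded. Yet $\|R_k(n)\|\ge k/4$, so (S2) fails and $r_*=\infty$. A condition at $z=0$ alone does not detect this instability.
\end{example}

\begin{example}[Inputs on many time scales]
Let $\Gamma=0$ and $\lambda_i=\gamma_{iu}=i$, so that each $V_i$ has asymptotic gain at most one. Let $w(z)$ be the unit vector with index $\lceil z\rceil$. The norm in (S3) is then $\int_0^\infty\lceil z\rceil(z+\lceil z\rceil)^{-2}\dd z=\infty$. Hence $r_*=\infty$, and $\nu=1$ cannot be allowed in Proposition~\ref{prop:spec}.
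\end{example}

\begin{example}[No Lyapunov function of sum type]
Let $b=p<\infty$, $\A=\{0\}$ and $B=0$. Take disjoint pairs of scalar subsystems, the $n$th pair being
\[
\dot\xi=-\xi,\qquad\dot\eta=n(\xi-\eta).
\]
Convexity gives $\frac{\mathrm d}{\mathrm dt}|\eta|^p\le n(|\xi|^p-|\eta|^p)$. With $V_i=|x_i|^p$, the operator $\Psi$ is bounded and $\Psi^2=0$, so $r_*=0$.

Suppose that $V(x)=\sum_iW_i(x_i)$, with arbitrary $W_i\ge0$, is nonincreasing along solutions and satisfies $\psi_1(|x|_p)\le V(x)\le\psi_2(|x|_p)$ for some $\psi_1,\psi_2\in\mathcal K_\infty$. Then each $W_i$ obeys the same bounds. Start the $n$th pair at $(\xi,0)$ with $\xi\in[\e^{-1},1]$, and all others at zero. At time $1/n$ we have $\eta\ge\delta:=\e^{-2}(1-\e^{-1})$. The summand $W$ of the first member therefore satisfies
\[
W(\xi)-W(\xi\e^{-1/n})\ge\psi_1(\delta).
\]
Summing over $\xi=\e^{-l/n}$, $0\le l<n$, gives $\psi_2(1)\ge n\psi_1(\delta)$ for all $n$, which is impossible. So \eqref{eq:V} cannot in general be replaced by a sum.
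\end{example}

\section{Applications}\label{sec:appl}

\subsection{Distributed observers on graphs with hubs}

Following \cite{NMKZ}, regard a plant state $x_i$ and its local estimate $\hat x_i$ as one subsystem, with $\A_i=\{x_i=\hat x_i\}$. For Euclidean norms, the distance to $\A$ is $|x-\hat x|_p/\sqrt2$. If all links have the same gain and the degrees are unbounded, \eqref{eq:old} fails however fast the observers are. The following local tuning rule covers this case.

\begin{corollary}
Let the composite network satisfy Assumption~\ref{ass} with $\lmin>0$ and bounded $B$. Suppose that, for some $\kappa>1$,
\[
\lambda_i\ge\kappa\max\Big\{\sum_j\gamma_{ij},\ \sum_j\gamma_{ji}\Big\}\qquad\text{for all }i.
\]
Then $r_*\le1/\kappa$, so the estimation error obeys \eqref{eq:eiss}. If $p<\infty$, there is an eISS Lyapunov function of the form \eqref{eq:sum}.
\end{corollary}

\begin{IEEEproof}
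The row sums of $\Psi$ are at most $1/\kappa$. Since $\ell^s\subset\ell^\infty$, (S1) holds for $k<\kappa$. For $s<\infty$ and $y\ge0$, H\"older's inequality gives
\[
(K_{1/s}y)_i^s\le\kappa^{1-s}\sum_j\gamma_{ij}y_j^s/\lambda_j .
\]
Summing over $i$ yields $\|K_{1/s}\|\le1/\kappa$. For $s=\infty$ this is the bound on the row sums. Now apply Proposition~\ref{prop:spec} with $\nu=0$, and Theorems~\ref{thm:main} and~\ref{thm:sum}.
\end{IEEEproof}

\subsection{Uniform consensus on directed trees}

The consensus estimate in \cite{NMKZ} uses a weighted $\ell^1$-norm and, as its authors point out, does not control the largest deviation. We obtain such control for a different, directed protocol.

Let agent $1$ be the root of a tree on $\N$. Agent $i\ge2$ has parent $\pi(i)$ and depth $d_i\ge1$. Let $f:\R^n\to\R^n$ have global Lipschitz constant $L$ in the Euclidean norm, and consider
\[
\dot x_1=f(x_1),\qquad\dot x_i=f(x_i)+\kappa_i(x_{\pi(i)}-x_i)+u_i,\quad i\ge2,
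\]
with $p=q=\infty$.

\begin{corollary}
Let $a>0$ and $\kappa_i=2(L+a)d_i^2$. Then every solution satisfies
\[
\sup_i|x_i(t)-x_1(t)|\le2\e^{-at}\sup_i|x_i(0)-x_1(0)|+\frac2a|u|_{\infty,\infty}.
\]
\end{corollary}

\begin{IEEEproof}
Use $x_1$ and the errors $x_i-x_1$ as states, with $b=c=1$. Take $\A_1=\R^n$ and $V_1=0$, and for $i\ge2$ take $\A_i=\{0\}$ and $V_i=|x_i-x_1|$. Assumption~\ref{ass} holds with $B=I$, $\lambda_1=a$ and $\lambda_i=\kappa_i-L$. The only internal gains are $\gamma_{i\pi(i)}=\kappa_i$ for $d_i\ge2$. Induction on the depth gives (C1).

Put $g_1=1$ and $g_i=2-1/d_i\in[1,2)$ for $i\ge2$. If $d_i\ge2$, then
\[
\big((\Gamma-\Lambda)g\big)_i=Lg_i-\frac{\kappa_i}{d_i(d_i-1)}\le-ag_i .
\]
For the other indices the same bound follows from $\lambda_i\ge a$. It persists for the finite blocks, so $P(t)g\le\e^{-at}g$ and $\|P(t)\|\le2\e^{-at}$. Lemma~\ref{lem:comp} gives the estimate.
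\end{IEEEproof}

If the depths are unbounded, this protocol needs unbounded gains even for scalar integrators. Indeed, let $f=0$, $u=0$, $0\le\kappa_i\le\bar\kappa$, $x_1=1$ and $x_i(0)=0$ for $i\ge2$. Induction gives $0\le x_i(t)\le(\bar\kappa t)^{d_i}/d_i!$, so the largest deviation never drops below one.

For such trees, the data in the proof have $r_*=1$. They satisfy (C1)--(C3), so $r_*\le1$. On the other hand, $R_k(0)_{ij}\ge k^{d_i-1}/(L+2a)$ if $j$ is the ancestor of $i$ at depth one, so (S2) fails for every $k>1$. Stable data therefore occur at the threshold itself.

\section{Conclusions}\label{sec:concl}

For networks described by the linear estimates \eqref{eq:intro}, with uniform power-type bounds and $b\le p$, $c\le q$, the gain radius $r_*$ is the exact threshold for ISS of all networks with given data. Below the threshold we obtained the optimal decay rate and coercive Lyapunov functions, with no bounds on the rates or gains. At the threshold, stability is decided by the comparison system. Nonlinear gains and the range $b>p$ are not covered, since our proofs use linearity and Minkowski's inequality in $\ell^{p/b}$.

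\appendix

\subsection{Proof of Proposition~\ref{prop:spec}}

Let $k\,r(K_\theta)<1$, so that $H:=\sum_n(kK_\theta)^n$ is bounded. For $z\ge0$, regrouping the factors in \eqref{eq:R} gives
\[
R_k(z)=(z+\Lambda)^{-\theta}\sum_n\big[k(z+\Lambda)^{\theta-1}\Gamma(z+\Lambda)^{-\theta}\big]^n(z+\Lambda)^{\theta-1}
\le(z+\Lambda)^{-\theta}H(z+\Lambda)^{\theta-1}.
\]
Hence $\|R_k(z)\|\le\|H\|/(z+\lmin)$, which gives (S2). Since $\theta+\nu\le1$, we have $(z+\lambda_i)^{\theta-1}\lambda_i^\nu\le(z+\lmin)^{\theta+\nu-1}$. So there is $C$ with
\[
|R_k(z)^2Bw|_s\le C(z+\lmin)^{\nu-2}|w|_\sigma\qquad\text{for all }w\in\ell^\sigma_+ .
\]
This is integrable in $z$ because $\nu<1$, and (S3) follows.

Let $\theta=0$. If $h\in\ell^s_+$ and $h\le k\Psi h$, then $h\le(k\Psi)^nh\to0$. So (S1) holds too, and $r_*\le r(\Psi)$. If $\Gamma$ is bounded and (S2) holds at some level $k$, then $\sum_{n\ge1}(k\Psi)^n=kR_k(0)\Gamma$ is bounded. By \eqref{eq:neumann}, $r(\Psi)<1/k$. Thus $r(\Psi)\le r_*$.

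\subsection{Proof of Lemma~\ref{lem:comp}}

As in \cite{NMKZ}, we use the following fact \cite[Thm.~9]{HT}, \cite[Thm.~7.3, p.~204]{Saks}. Let $F$ be continuous on $[t_0,t]$, with $\D_+F<\infty$ everywhere on $(t_0,t)$ and $\D^+F\le\varphi$ almost everywhere for an integrable $\varphi$. Then $F(t)-F(t_0)\le\int_{t_0}^t\varphi$.

Put
\[
g(t):=\e^{-\Lambda t}v(0)+\int_0^t\e^{-\Lambda(t-\tau)}Bw_u(\tau)\dd\tau,\qquad
(\J v)(t):=\int_0^t\e^{-\Lambda(t-\tau)}\Gamma v(\tau)\dd\tau .
\]
We claim that $v\le g+\J v$. The $i$th inequality at time $t$ is trivial if $v_i(t)=0$ or $(\J v)_i(t)=\infty$. Otherwise, let $t_0$ be the last zero of $v_i$ in $[0,t]$, or $t_0=0$ if there is none. The claim then follows from \eqref{eq:local} and the fact above, applied to $F(\tau)=\e^{\lambda_i\tau}v_i(\tau)$.

Let $y(t)$ be the right-hand side of \eqref{eq:comp}. By \eqref{eq:semi}, $y=g+\J y$. Put $d:=(v-y)_+$, with $d_i=0$ where $y_i=\infty$. From $v\le y+d$ we get
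\[
v\le g+\J y+\J d=y+\J d,\qquad\text{hence}\qquad d\le\J d.
\]
Fix $t$ and put $h:=\int_0^td(\tau)\dd\tau$. We have $0\le d\le v$, and $|v(\cdot)|_s$ is bounded on $[0,t]$ by \eqref{eq:coerc}. So $h\in\ell^s_+$ by Minkowski's inequality. Integrating $d\le\J d$ over $[0,t]$ gives $h\le\Lambda^{-1}\Gamma h$, and (C1) forces $h=0$. Thus $d=0$ almost everywhere on $[0,t]$, and $d(t)\le(\J d)(t)=0$.

\subsection{Proof of Lemma~\ref{lem:weights}}

Let $C:=\|\sum_nK^n\|$. For $y\in\ell^s_+$ put $g:=(y-Ky)_+$. Iterating $y\le g+Ky$ gives $y\le\sum_nK^ng$. Since $(\alpha-\beta)^s\le\alpha^s-\beta^s$ for $\alpha\ge\beta\ge0$, we obtain
\begin{equation}\label{eq:usg}
|y|_s^s\le C^s|g|_s^s\le C^s\sum_i\big(y_i^s-(Ky)_i^s\big)_+ .
\end{equation}
Let $\mathcal M:=[0,C^s]^\N$, which is compact in the product topology, and let $\Xi:=\{\xi\in\ell^1_+:|\xi|_1=1\}$. Define
\[
F(\mu,\xi):=\sum_i\mu_i\big(\xi_i-(K\xi^{1/s})_i^s\big),\qquad\mu\in\mathcal M,\quad\xi\in\Xi .
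\]
The coefficients of $\mu$ are absolutely summable, so $F$ is continuous and affine in $\mu$. It is convex in $\xi$, because $\xi\mapsto(\sum_jK_{ij}\xi_j^{1/s})^s$ is concave by the reverse Minkowski inequality. For such a function on a product of convex sets with $\mathcal M$ compact, Fan's minimax theorem \cite{Fan} states that
\[
\max_{\mu\in\mathcal M}\inf_{\xi\in\Xi}F=\inf_{\xi\in\Xi}\max_{\mu\in\mathcal M}F .
\]
The right-hand side is at least $1$, by \eqref{eq:usg} with $y=\xi^{1/s}$. By homogeneity, a maximizer $\mu$ satisfies the asserted inequality. Testing it on the unit vectors gives $\mu_i\ge1$.

\subsection{Proof of Proposition~\ref{prop:exist}}

Fix $\zeta\in\A$, an initial state $x^0$ and an input $u$. For $m\in\N$, freeze $x_i=\zeta_i$ for $i>m$. Take a maximal Carath\'eodory solution of the first $m$ equations with initial values $x_i^0$. The resulting curve $x^m$ is continuous in $X$, and $v^m:=\Vv(x^m)$ satisfies Assumption~\ref{ass}(ii), trivially so for $i>m$.

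The proof of Lemma~\ref{lem:comp} applies to $v^m$ without (C1). Indeed, $d$ now has at most $m$ nonzero components, so $d\le\J d$ gives $d=0$ by Gronwall's lemma. Since $v^m(0)\le\Vv(x^0)$, the vector $v^m(t)$ is at most the right-hand side of \eqref{eq:comp} with $v(0)=\Vv(x^0)$. By (C2), (C3), \eqref{eq:coerc} and boundedness of $\A$, the norm $|x^m(t)|_p$ is bounded uniformly in $m$ and $t$. In particular, $x^m$ is defined on $\R_+$.

Each $f_i$ is a continuous function of finitely many variables. So, for fixed $i$, the functions $x_i^m$ have a common Lipschitz constant. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges componentwise, locally uniformly in time. The limit is bounded in $X$, since the norm is lower semicontinuous under componentwise convergence. It solves \eqref{eq:sys} by dominated convergence, starts at $x^0$ and satisfies \eqref{eq:comp}. Together with (C2), (C3) and \eqref{eq:coerc}, this gives \eqref{eq:eiss} along the limit, with constants independent of $x^0$ and $u$.

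If (C1) holds, any solution on a bounded interval $[0,T)$ is bounded in $X$ by Theorem~\ref{thm:exact}. Its components are then Lipschitz, so they have limits at $T$, and these form a point of $X$. The first part continues the solution from that point.

\begin{thebibliography}{99}
\bibitem{NMKZ} N.~Noroozi, A.~Mironchenko, C.~Kawan, and M.~Zamani, ``Small-gain theorem for stability, cooperative control and distributed observation of infinite networks,'' arXiv:2002.07085, 2020.
\bibitem{KMS} C.~Kawan, A.~Mironchenko, A.~Swikir, N.~Noroozi, and M.~Zamani, ``A Lyapunov-based small-gain theorem for infinite networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021; arXiv:1910.12746.
\bibitem{DIW} S.~Dashkovskiy, H.~Ito, and F.~Wirth, ``On a small gain theorem for ISS networks in dissipative Lyapunov form,'' \emph{Eur. J. Control}, vol.~17, 2011.
\bibitem{ZMNL} M.~Zaker, A.~Mironchenko, A.~Nejati, and A.~Lavaei, ``Data-driven global stabilization of unknown infinite networks,'' arXiv:2604.11024, 2026.
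\bibitem{MNKZ} A.~Mironchenko, N.~Noroozi, C.~Kawan, and M.~Zamani, ``ISS small-gain criteria for infinite networks with linear gain functions,'' \emph{Syst. Control Lett.}, vol.~157, 2021.
\bibitem{MKG} A.~Mironchenko, C.~Kawan, and J.~Gl\"uck, ``Nonlinear small-gain theorems for input-to-state stability of infinite interconnections,'' \emph{Math. Control Signals Syst.}, vol.~33, 2021.
\bibitem{KMZ} C.~Kawan, A.~Mironchenko, and M.~Zamani, ``A Lyapunov-based ISS small-gain theorem for infinite networks of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{Kaw} C.~Kawan, ``The small-gain condition for infinite networks modeled on $\ell^\infty$-spaces,'' arXiv:2503.03925, 2025.
\bibitem{GM} J.~Gl\"uck and A.~Mironchenko, ``Stability criteria for positive semigroups on ordered Banach spaces,'' arXiv:2210.13566.
\bibitem{EZZL} Y.~El~Gantouh, J.~Zheng, G.~Zhu, and D.~Li, ``A spectral-based ISS small-gain theorem for boundary control systems with infinite couplings,'' arXiv:2604.11031, 2026.
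\bibitem{Kato} T.~Kato, ``On the semi-groups generated by Kolmogoroff's differential equations,'' \emph{J. Math. Soc. Japan}, vol.~6, 1954.
\bibitem{Reuter} G.~E.~H.~Reuter, ``Denumerable Markov processes and the associated contraction semigroups on $l$,'' \emph{Acta Math.}, vol.~97, 1957.
\bibitem{Voigt} J.~Voigt, ``On resolvent positive operators and positive $C_0$-semigroups on AL-spaces,'' \emph{Semigroup Forum}, vol.~38, 1989.
\bibitem{AR} W.~Arendt and A.~Rhandi, ``Perturbation of positive semigroups,'' \emph{Arch. Math.}, vol.~56, 1991.
\bibitem{Bla} F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, 1999.
\bibitem{BBP} G.~P.~Barker, A.~Berman, and R.~J.~Plemmons, ``Positive diagonal solutions to the Lyapunov equations,'' \emph{Linear Multilinear Algebra}, vol.~5, 1978.
\bibitem{AC} L.~Arnold and C.~Coine, ``Growth rate of eventually positive Kreiss bounded $C_0$-semigroups on $L^p$ and $\mathcal C(K)$,'' arXiv:2207.08443, 2022.
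\bibitem{Weis} L.~Weis, ``The stability of positive semigroups on $L_p$ spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~123, 1995.
\bibitem{HT} J.~W.~Hagood and B.~S.~Thomson, ``Recovering a function from a Dini derivative,'' \emph{Amer. Math. Monthly}, vol.~113, 2006.
\bibitem{Saks} S.~Saks, \emph{Theory of the Integral}, 2nd ed. Warsaw, 1937.
\bibitem{Fan} K.~Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, 1953.
\end{thebibliography}
\end{document}
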